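# The quadratic assignment problem: on independent Gaussian matrices, $ab$-cuts asymptotically close half of the gap between the linearizations of Xia–Yuan and Adams–Johnson

Claude

*Autonomous unpublished manuscript*

### and sharp tightness thresholds for correlated matrices

**Abstract.** Huber and Riedl proved that the linearization of Xia and Yuan is weaker than that of Adams and Johnson, and proposed $ab$-cuts to narrow the gap. We determine what these cuts achieve as $n\to\infty$, for symmetric Gaussian matrices with entrywise correlation $\sqrt{1-\sigma^2}$.

Without cuts, the relaxation of Xia and Yuan stops being tight at $\sigma$ of order $n^{-3}$. With all $ab$-cuts it has a sharp threshold at $\sigma^2=2\log\log n/n$. The relaxation of Adams and Johnson has a sharp threshold at $\sigma^2=4\log\log n/n$. Above the latter threshold, in particular for independent matrices, $ab$-cuts close a fraction $1/2+o(1)$ of the gap between the two relaxations. Adding every valid inequality with at most $\sqrt{\log n}$ continuous variables changes neither this fraction nor the threshold.

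**Keywords:** quadratic assignment problem · linearization · cutting planes · graph alignment · sharp threshold

## 1 The quadratic assignment problem

Let $X_n$ be the set of $n\times n$ permutation matrices and $LX_n$ the set of doubly stochastic matrices. The quadratic assignment problem (QAP) of Koopmans and Beckmann [15] is
$$\min_{x\in X_n}\ \sum_{i,j,k,l}p_{ik}d_{jl}\,x_{ij}x_{kl}.$$
Its linearization by Adams and Johnson [1] has $O(n^4)$ variables, and the one by Xia and Yuan [20] has $O(n^2)$. Huber and Riedl [14] showed that the larger one has the stronger relaxation, and derived $ab$-cuts for the smaller one from their proof. They asked whether these cuts can be strengthened and whether there are further useful families. How much of the lost strength the cuts recover was left to experiments.

We settle this asymptotically for the standard random model of weighted graph matching. Let $A,Z$ be independent symmetric matrices with zero diagonal and independent standard normal entries above the diagonal. For $\sigma=\sigma_n\in[0,1]$ put
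$$\rho=\sqrt{1-\sigma^2},\qquad B=\rho A+\sigma Z,\qquad F(\pi)=\sum_{i\ne k}\big(A_{ik}-B_{\pi(i)\pi(k)}\big)^2 .$$
Minimizing $F$ is a QAP. For small $\sigma$ the identity is a planted solution, and for $\sigma=1$ the matrices are independent. A relaxation is *tight* if its value equals $\mathrm{OPT}=\min F$. With $L=\log\log n$ and fixed $\varepsilon>0$, the following holds with high probability.

| Relaxation | Tight if | Not tight if | Value when the latter holds |
|---|---|---|---|
| Xia–Yuan | $\sigma n^3\to0$ | $\sigma n^3\to\infty$ | $o(nL)$ |
| with $ab$-cuts | $\sigma^2\le(2-\varepsilon)L/n$ | $\sigma^2\ge(2+\varepsilon)L/n$ | $(2+o(1))nL$ |
| Adams–Johnson | $\sigma^2\le(4-\varepsilon)L/n$ | $\sigma^2\ge(4+\varepsilon)L/n$ | $(4+o(1))nL$ |

Thus, in this model, the cuts raise the noise tolerated by the small formulation from $n^{-3}$ to within a factor $\sqrt2$ of that tolerated by the large one.

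Linear bounds for QAPs with independent costs were studied in [11]. In the present model the identity remains optimal for far larger noise [13], and efficient algorithms find it there [9, 10, 12]. The method of [10] compares the empirical distributions of rows, as the bound of Xia and Yuan does. These are recovery results and do not concern tightness. The closest work on relaxations is [19, 18], which locates at $\sigma=n^{-1/2+o(1)}$ the point where the minimizer of the convex quadratic relaxation over $LX_n$ moves away from the planted solution. Exactness conditions for semidefinite relaxations appear in [8, 17]. We know of no earlier sharp constants for the linearizations, and of no probabilistic analysis of $ab$-cuts.

Our dual certificates use the linearization of transport costs from [7, 2], in the Gaussian setting of [16]. The scale $\log\log n$ is that of the Wasserstein distance of a normal sample from its law [5].

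Sec. 2 presents the relaxations. Sec. 3 compares the $ab$-cuts with the linearization of Adams and Johnson, and Sec. 4 treats the linearization of Xia and Yuan without cuts.

**Remark 1 (Notation).** We write $N=n-1$, and $J$ for the all-ones matrix. In quadruples $ijkl$ we always assume $i\ne k$ and $j\ne l$. The standard normal density and distribution function are $\varphi$ and $\Phi$. "W.h.p." means with probability tending to one, and $o(\cdot)$ for random quantities is meant in probability.

## 2 Linearizations of the QAP

Choose any $M>\max_{i,k}\{|A_{ik}|,|B_{ik}|\}$. Off the diagonal put $p_{ik}=M-A_{ik}$ and $d_{jl}=M+B_{jl}$, and put zeros on the diagonal. The data are then nonnegative, as the linearization of Xia and Yuan requires.

### 2.1 The linearization of Adams and Johnson

Its relaxation minimizes $\sum p_{ik}d_{jl}y_{ijkl}$ over $x\in LX_n$ and $y\ge0$ subject to
$$\sum_i y_{ijkl}=x_{kl},\qquad \sum_j y_{ijkl}=x_{kl},\qquad y_{ijkl}=y_{klij}. \tag{1}$$

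### 2.2 The linearization of Xia and Yuan

Put $g_{ij}(x)=\sum_{k,l}p_{ik}d_{jl}x_{kl}$. Let $l_{ij}$ and $u_{ij}$ be the minimum and maximum of $g_{ij}$ over permutation matrices with $x_{ij}=1$. The relaxation minimizes $\sum z_{ij}$ over $x\in LX_n$ subject to
$$z_{ij}\ge l_{ij}x_{ij},\qquad z_{ij}\ge g_{ij}(x)-u_{ij}(1-x_{ij}). \tag{2}$$
Nonnegativity of the data gives $g_{ij}\le u_{ij}$ on all of $LX_n$. For $x\in X_n$, the system (2) therefore says $z_{ij}\ge x_{ij}g_{ij}(x)$.

### 2.3 $ab$-cuts and further cuts

The $ab$-cuts of [14] are the inequalities
$$z_{ab}\ge\Big(\sum_k\alpha_k+\sum_l\beta_l\Big)x_{ab}-\sum_{k,l}\delta_{kl}x_{kl},\qquad \delta\ge0,\quad \alpha_k+\beta_l-\delta_{kl}\le p_{ak}d_{bl}.$$
By linear programming duality, $(x,z)$ satisfies all of them if and only if there is a $y$ with $z_{ij}\ge\sum_{k,l}p_{ik}d_{jl}y_{ijkl}$ and
$$\sum_k y_{ijkl}=x_{ij},\qquad\sum_l y_{ijkl}=x_{ij},\qquad 0\le y_{ijkl}\le x_{kl}. \tag{3}$$
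Note that (1) implies (3).

The *$t$-sparse closure* is obtained by adding to (2) all inequalities that are valid for its solutions with $x\in X_n$ and involve at most $t$ of the variables $z_{ij}$. Any number of $x$-variables may occur. The next statement, an instance of the disjunctive argument of Balas [3], shows that $ab$-cuts cannot be strengthened without using more $z$-variables.

**Proposition 1.** *Together with $x\in LX_n$, the $ab$-cuts describe the $1$-sparse closure.*

*Proof.* The cuts are valid, since $y_{ijkl}=x_{ij}x_{kl}$ satisfies (3) for $x\in X_n$. Conversely, fix $(a,b)$ and let $y$ satisfy (3). Let $w$ have entry $x_{ab}$ at $(a,b)$, zeros elsewhere in row $a$ and column $b$, and $w_{kl}=y_{abkl}$ otherwise. Both $w$ and $x-w$ are nonnegative with constant line sums. Decompose both into permutation matrices. Those from $w$ contain $(a,b)$ and those from $x-w$ do not. Hence $(x,z_{ab})$ is a convex combination of projections of integral solutions. ∎

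### 2.4 A common scale

Put $c_{ijkl}=(A_{ik}-B_{jl})^2$. Then $p_{ik}d_{jl}-c_{ijkl}/2$ is a function of $A_{ik}$ plus a function of $B_{jl}$. So there are numbers $r_i,r'_j$ such that, under (3),
$$\sum_{k,l}p_{ik}d_{jl}y_{ijkl}=\tfrac12\sum_{k,l}c_{ijkl}y_{ijkl}+(r_i+r_j')x_{ij}.$$
We use the variables $\tilde z_{ij}=2z_{ij}-2(r_i+r'_j)x_{ij}$ and the objective $\sum\tilde z_{ij}$, or $c\cdot y$. This doubles every objective value and subtracts one common constant. The integral problem becomes $\min F$.

On this scale, the values of the relaxation (2), of its closure under $ab$-cuts, of its $t$-sparse closure and of the relaxation (1) are denoted by $\mathrm{XY}$, $\mathrm{AB}$, $\mathrm{SP}_t$ and $\mathrm{AJ}$. We have $\mathrm{XY}\le\mathrm{AB}=\mathrm{SP}_1\le\mathrm{SP}_t$ and $\mathrm{AB}\le\mathrm{AJ}$.

Let $\mathbf a_i,\mathbf b_j\in\mathbb R^N$ be the sorted off-diagonal parts of row $i$ of $A$ and row $j$ of $B$. The first inequality of (2) becomes
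$$\tilde z_{ij}\ge\lambda_{ij}x_{ij},\qquad \lambda_{ij}=\|\mathbf a_i-\mathbf b_j\|^2 .$$
We also put $F_a=\sum_k(A_{ak}-B_{ak})^2$, so that $F(\mathrm{id})=\sum_aF_a$.

## 3 A comparison of the relaxations

**Theorem 1.** *Fix $\varepsilon>0$ and let $\sigma=\sigma_n\in[0,1]$. Put $\theta=2$ for the closure under $ab$-cuts, and for the $t$-sparse closure with $1\le t\le\sqrt{\log n}$. Put $\theta=4$ for the relaxation of Adams and Johnson. For each of these relaxations the following holds w.h.p.*

1. *If $\sigma^2\le(\theta-\varepsilon)L/n$, then every optimal solution has $x=I$. In particular the relaxation is tight.*
2. *If $\sigma^2\ge(\theta+\varepsilon)L/n$, then its value is $(\theta+o(1))nL<\mathrm{OPT}$, and every optimal solution has $\operatorname{tr}x=o(n)$.*

We prove a lower bound in Prop. 2 and construct matching fractional points in Prop. 3 and 4. The reason for the factor two is that $A_{ik}$ lies in two rows. An $ab$-cut lets this entry be shifted to suit row $i$ alone, whereas the symmetry in (1) makes one shift serve rows $i$ and $k$ together.

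### 3.1 Gaussian estimates

We use Chernoff and Bernstein bounds freely, and the following facts.

**(G1)** A $C$-Lipschitz function of independent standard normals deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2C^2}$. Sorting is $1$-Lipschitz.

**(G2)** $\mathbb E f(A)f(B)\ge0$ for every square-integrable $f$. This follows from the Hermite expansion of $f$, since $\rho\ge0$.

**(G3)** The empirical measure of $N$ independent standard normals has expected squared $2$-Wasserstein distance $(1+o(1))L/N$ from its law [5, Thm. 1]. So the sorted sample $\mathbf a$ and its mean $\bar{\mathbf a}$ satisfy $\mathbb E\|\mathbf a-\bar{\mathbf a}\|^2\le(1+o(1))L$.

**(G4)** For $N$ independent, identically distributed, centred vectors $\xi\in\mathbb R^Q$ with identity covariance, the normalized sum and the standard normal law differ by $O(Q^{1/4}\mathbb E\|\xi\|^3/\sqrt N)$ on every convex set [4].

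Put $T=3\sqrt{\log n}$ and $Q=\lfloor\log n/L^2\rfloor$, so that $\sum_{q\le Q}1/q=(1+o(1))L$. The orthonormal Hermite polynomials satisfy
$$h_q'=\sqrt q\,h_{q-1},\qquad |h_q(u)|\le(|u|+\sqrt q)^q/\sqrt{q!}\,.$$
Hence, for $q\le Q$, the polynomial $h_q$ and its first two derivatives are at most $n^{o(1)}$ in absolute value on $[-T,T]$. Each fixed Gaussian moment of $h_q$ is also at most $n^{o(1)}$. For $1\le q\le Q$ define
$$U_{iq}=N^{-1/2}\sum_{k\ne i}h_q(A_{ik}),\qquad V_{jq}=N^{-1/2}\sum_{l\ne j}h_q(B_{jl}).$$
W.h.p. all entries of $A$ lie in $[-T,T]$, and for all indices, with $\psi=h_{q-1}h_{q'-1}$,
$$|U_{iq}|\le n^{o(1)},\qquad\Big|\sum_{k\ne i}\psi(A_{ik})-N\,1_{q=q'}\Big|\le n^{1/2+o(1)},\qquad\Big|\sum_{i\ne k}U_{iq}\psi(A_{ik})\Big|\le n^{1/2+o(1)}. \tag{4}$$
The same holds for $B$ and $V$.

The first two bounds follow from Rosenthal's moment inequality and a union bound. The third sum equals
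$$N^{-1/2}\sum_{i\ne k}h_q(A_{ik})\psi(A_{ik})+N^{-1/2}\sum_{i<i',\ i,i'\ne k}h_q(A_{ii'})\big(\psi(A_{ik})+\psi(A_{i'k})\big).$$
Bound its first part termwise. Given row $k$, the second part is a sum of independent centred variables, and Rosenthal's inequality applies again.

### 3.2 A lower bound

For a point $(x,y)$ let $m=n-\operatorname{tr}x=\sum_{i\ne j}x_{ij}$. Put $\hat F_a=\sum_k\min\{(A_{ak}-B_{ak})^2,n^{-9/10}\}$.

**Proposition 2.** *Fix $\eta\in(0,1)$. W.h.p. every $x\in LX_n$ and $y$ with (3) satisfy*
$$c\cdot y\ \ge\ \sum_a x_{aa}\hat F_a+(\theta-3\eta)Lm$$
*with $\theta=2$. If (1) holds, the same is true with $\theta=4$.*

*Proof.* Let $c'$ be the part of $c\cdot y$ coming from quadruples not of the form $aakk$. Put
$$\mu=\sum_a\sum_{k\ne l}y_{aakl},\qquad S_{ij}=\sum_{q\le Q}\frac{(V_{jq}-U_{iq})^2}{q}.$$
Call a pair $i\ne j$ *bad* if $S_{ij}<(2-\eta)L$, and let $m_{\rm bad}$ be the sum of $x_{ij}$ over bad pairs. Lemma 1 below gives
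$$n^{-9/10}\mu=o(m+c'),\qquad Lm_{\rm bad}=o(m+c'). \tag{5}$$
All error terms in this proof are uniform in $(x,y)$.

Since $y_{aakk}=x_{aa}-\sum_{l\ne k}y_{aakl}$, we have
$$c\cdot y-c'\ge\sum_ax_{aa}\hat F_a-n^{-9/10}\mu. \tag{6}$$

To bound $c'$, put $\Gamma_{ii}=0$ and, for $i\ne j$,
$$\Gamma_{ij}=N^{-1/2}\sum_{q\le Q}(V_{jq}-U_{iq})\frac{h_q}{q}.$$
By (4), $\Gamma'_{ij}$ and $\Gamma''_{ij}$ are $O(n^{-1/2+o(1)})$ on $[-T,T]$. For $i\ne j$ we also have
$$\sum_l\Gamma_{ij}(B_{jl})-\sum_k\Gamma_{ij}(A_{ik})=S_{ij},\qquad\sum_k\Gamma_{ij}'(A_{ik})^2=S_{ij}+o(1). \tag{7}$$
Let $\Xi=\Gamma_{ij}$ if $\theta=2$, and $\Xi=\Gamma_{ij}+\Gamma_{kl}$ if $\theta=4$. Taylor's formula and $2uv\le u^2+v^2$ give
$$(1+o(1))\,c_{ijkl}\ \ge\ 2\big(\Xi(B_{jl})-\Xi(A_{ik})\big)-\Xi'(A_{ik})^2.$$
The right side vanishes on quadruples $aakk$. Multiply by $y_{ijkl}$ and sum over the other quadruples. Using (3), (7) and, for $\theta=4$, the symmetry of $y$, $A$ and $B$, we obtain
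$$(1+o(1))\,c'\ \ge\ \frac\theta2\sum_{i\ne j}x_{ij}S_{ij}-o(m)-(\theta-2)\mathcal X, \tag{8}$$
where $\mathcal X=\sum y_{ijkl}\Gamma'_{ij}(A_{ik})\Gamma'_{kl}(A_{ik})$.

We show that (1) implies $\mathcal X=o(m+c')$. For $i\ne j$ we have $\Gamma'_{ij}=f^B_j-f^A_i$, where
$$f^A_i=N^{-1/2}\sum_qU_{iq}\frac{h_{q-1}}{\sqrt q},\qquad f^B_j=N^{-1/2}\sum_qV_{jq}\frac{h_{q-1}}{\sqrt q}.$$
Using this expression also for $i=j$ changes $\mathcal X$ by at most $n^{-1+o(1)}\mu$. Next, evaluate $f^B_j\Gamma'_{kl}$ at $B_{jl}$ instead of $A_{ik}$. The quadruples with $k\ne l$ have total mass $Nm$, so by Cauchy–Schwarz this changes the sum by at most $n^{-1+o(1)}\sqrt{Nmc'}$. Both changes are $o(m+c')$. By (1), what remains is
$$\sum_{k\ne l}x_{kl}\Big(\sum_{j\ne l}f^B_j(B_{jl})\Gamma'_{kl}(B_{jl})-\sum_{i\ne k}f^A_i(A_{ik})\Gamma'_{kl}(A_{ik})\Big).$$
Expanding in Hermite polynomials and using the first and third bounds of (4), each inner sum is $O(n^{-1/2+o(1)})$. So $\mathcal X=o(m+c')$.

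Finally, $\sum_{i\ne j}x_{ij}S_{ij}\ge(2-\eta)L(m-m_{\rm bad})$. Thus (5) and (8) give $c'\ge(\theta-2\eta-o(1))Lm$. Together with (5) and (6), this proves the claim. ∎

It remains to verify (5). This is where the capacities $y_{ijkl}\le x_{kl}$ of the $ab$-cuts are needed.

**Lemma 1.** *W.h.p. all points with (3) satisfy $\mu\le n^{2/3}(2m+c')$ and $L^2m_{\rm bad}\le3(m+c')$.*

*Proof.* For fixed $k\ne l$, the variables $A_{ak}-B_{al}$ with $a\notin\{k,l\}$ are independent normals of variance $2$. W.h.p., for all $k\ne l$, at most $2n^{2/3}$ of them have absolute value at most $n^{-1/3}$. Bound the corresponding $y_{aakl}$ by $x_{kl}$, and all others by $n^{2/3}c_{aakl}y_{aakl}$. This proves the first claim.

For the second, put $R=\log^{10}n$ and $\delta=L/\sqrt R$, and define $T_0$ by $N\Phi(-T_0)=R$. Then $T_0\sim\sqrt{2\log n}$, $N\Phi(\delta-T_0)\le2R$ and $N\varphi(T_0-\delta)=O(R\sqrt{\log n})$. Chernoff and union bounds give, w.h.p.:

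- Every row of $A$ has at least $R/2$ entries in $[T_0,\infty)$.
- Every interval of length $2\delta$ in $[T_0-\delta,\infty)$ contains at most $\log^6n$ entries of any row of $A$ or $B$.
- For $i\ne j$, at most two indices $k$ have both $A_{ik}\ge T_0$ and $B_{jk}\ge T_0-\delta$.

For $k\ne l$ let $\mathcal B_{kl}$ be the set of bad pairs $(i,j)$ with $A_{ik}\ge T_0$ and $|A_{ik}-B_{jl}|\le\delta$. We claim that w.h.p.
$$|\mathcal B_{kl}|=O(\log^7n)\qquad\text{for all }k\ne l. \tag{9}$$
Each index occurs in at most $2\log^6n$ members of $\mathcal B_{kl}$. It therefore suffices to exclude $\nu=\lceil\log n\rceil$ members $(i_r,j_r)$ whose $2\nu$ indices are distinct and different from $k,l$.

Fix such indices. Recompute $U$, $V$ and $S$, with the appropriate normalization, from the columns outside these $2\nu+2$ indices, and call the result $S'$. On the event of Sec. 3.1 this changes each $S_{i_rj_r}$ by $o(1)$. The $3\nu$ events
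$$A_{i_rk}\ge T_0,\qquad B_{j_rl}\ge T_0-\delta,\qquad S'_{i_rj_r}\le(2-\eta/2)L$$
involve disjoint sets of positions and are independent.

By (G4), the probability $p_0$ of an event of the third kind is within $n^{-1/2+o(1)}$ of
$$\mathbb P\Big(2\sum_{q\le Q}\xi_q^2/q\le(2-\eta/2)L\Big),$$
where the $\xi_q$ are independent standard normals. We have $\mathbb Ee^{-u(\xi_q^2-1)}\le e^{u^2}$ for $u\ge0$, and $\sum q^{-2}<2$. Hence $p_0\le e^{-\Omega(L^2)}$. Since $R=e^{10L}$, the union bound $n^{2\nu+2}(2R^2p_0/N^2)^\nu$ tends to zero. This proves (9).

For a bad pair $(i,j)$, the variables $y_{ijkl}$ with $A_{ik}\ge T_0$ sum to at least $Rx_{ij}/2$. Those with $|A_{ik}-B_{jl}|>\delta$ are at most $\delta^{-2}c_{ijkl}y_{ijkl}$. Among the others, those with $k=l$ sum to at most $2x_{ij}$, and those with $k\ne l$ are at most $x_{kl}$. Summing over bad pairs and using (9) gives
$$(R/2-2)\,m_{\rm bad}\le\delta^{-2}c'+O(\log^7n)\,m.$$
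Multiplication by $\delta^2$ finishes the proof. ∎

### 3.3 A fractional point satisfying all sparse cuts

**Proposition 3.** *For $1\le t\le\sqrt{\log n}$, w.h.p. $\mathrm{SP}_t\le(2+o(1))nL$.*

*Proof.* Divide the ranks $1,\dots,N$ into consecutive blocks of sizes between $2t$ and $4t$. For a pair $(i,j)$, each block determines a square of cells $(k,l)$: those for which both the rank of $A_{ik}$ in row $i$ and the rank of $B_{jl}$ in row $j$ lie in the block. Call a permutation $\pi$ *local for* $(i,j)$ if $\pi(i)=j$ and its other cells lie in these squares.

Let $\operatorname{gap}(\mathbf b)$ be the sum of the squared differences of consecutive entries of $\mathbf b$. Comparison with the sorted matching and Cauchy–Schwarz show that a local permutation satisfies
$$\sum_k c_{i,j,k,\pi(k)}\le\zeta_{ij}:=\Big(\sqrt{\lambda_{ij}}+4t\sqrt{\operatorname{gap}(\mathbf b_j)}\Big)^2.$$

We claim that $x=J/n$, $\tilde z_{ij}=\zeta_{ij}/n$ lies in the $t$-sparse closure. Let $\mathcal S$ be a set of at most $t$ pairs and let $(i,j)\in\mathcal S$. Each square for $(i,j)$ splits into at least $2t$ cyclic shifts, and at least $t$ of them avoid $\mathcal S$. Choose one of the latter uniformly in each square. This gives a random local permutation that uses no other cell of $\mathcal S$, and uses each cell outside $\mathcal S$ with probability at most $1/t$.

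Give each of these $|\mathcal S|$ random permutations weight $1/n$, and subtract their weighted expectations from $J/n$. The remainder is nonnegative, has constant line sums and vanishes on $\mathcal S$. It therefore decomposes into permutations avoiding $\mathcal S$. So $(x,\tilde z_{\mathcal S})$ lies in the projected integer hull, and the claim follows.

Put $\Lambda^2=n^{-1}\sum_{i,j}\lambda_{ij}$. The value of our point is at most
$$\Big(\Lambda+4t\Big(\sum_j\operatorname{gap}(\mathbf b_j)\Big)^{1/2}\Big)^2 .$$
Expand $\lambda_{ij}$ around $\bar{\mathbf a}$ and apply (G2) to the coordinates of $\sum_i(\mathbf a_i-\bar{\mathbf a})$. With (G3) this gives $\mathbb E\Lambda^2\le(2+o(1))nL$. As $\Lambda$ is $O(1)$-Lipschitz, (G1) gives the same bound for $\Lambda^2$ w.h.p. By Lemma 2 and Markov's inequality, $t^2\sum_j\operatorname{gap}(\mathbf b_j)=o(nL)$. ∎

The required estimate for the gaps uses the hazard rate, as in [6].

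**Lemma 2.** $\mathbb E\operatorname{gap}(\mathbf a)=O(1/\log n)$.

*Proof.* By symmetry it suffices to treat the gap below the $r$-th largest entry for $r\le N/2$. Let $u$ be the $(r+1)$-th largest entry. The hazard rate $\chi(u)=\varphi(u)/\Phi(-u)$ is increasing and at least $\max\{u,\varphi(u)\}$. Given $u$, the gap is therefore dominated by an exponential variable of rate $r\chi(u)$. Its second moment is at most $2r^{-2}\,\mathbb E\chi(u)^{-2}$.

For $v\ge2$ we have $\mathbb P(u\le-v)\le(4\Phi(-v))^{N/2}$. So $\mathbb E\chi(u)^{-2}=O(1)$, with an exponentially small contribution from $u\le-2$. For $r\le\sqrt N$ we have $u\ge\frac12\sqrt{\log n}$ except with probability $e^{-n^{\Omega(1)}}$, and hence $\mathbb E\chi(u)^{-2}=O(1/\log n)$. Sum over $r$. ∎

### 3.4 A fractional point for the linearization of Adams and Johnson

Sorting rows separately violates the symmetry in (1). Instead we round $A$ and $B$, fractionally and symmetrically, so that all their rows have the same distribution.

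**Proposition 4.** *W.h.p. $\mathrm{AJ}\le(4+o(1))nL$.*

*Proof.* Lemma 3 below provides deterministic numbers $\gamma_s$ and $m_s>0$, and an event $\mathcal G_A$ of probability $1-o(1)$ depending only on $A$. On this event it provides symmetric matrices $W^A_s\ge0$ such that
$$\sum_sW^A_s=J-I,\qquad\text{every row of }W^A_s\text{ sums to }m_s. \tag{10}$$
Moreover, $\mathcal C(A)=\sum_s\sum_{i\ne k}W_s^A(i,k)(A_{ik}-\gamma_s)^2$ satisfies
$$\mathbb E[1_{\mathcal G_A}\mathcal C(A)]\le(2+o(1))nL. \tag{11}$$
Apply the same construction to $B$. On $\mathcal G_A\cap\mathcal G_B$, the point
$$x=\frac Jn,\qquad y_{ijkl}=\frac1n\sum_s\frac{W^A_s(i,k)\,W^B_s(j,l)}{m_s}$$
satisfies (1) by (10). With $f_s(A)=1_{\mathcal G_A}\sum_{i\ne k}W_s^A(i,k)(A_{ik}-\gamma_s)$, its value is
$$c\cdot y=\mathcal C(A)+\mathcal C(B)-\frac2n\sum_s\frac{f_s(A)f_s(B)}{m_s}.$$

Let $v^*$ be the minimum of $c\cdot y$ under (1) with $x=J/n$. By (G2) and (11), $\mathbb E[1_{\mathcal G_A\cap\mathcal G_B}v^*]\le(4+o(1))nL$.

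Every feasible $y$ has $\sum_{j,l}y_{ijkl}=\sum_{i,k}y_{ijkl}=1$. By the triangle inequality, $\sqrt{v^*}$ is therefore $1$-Lipschitz in each of $A$ and $B$ for the Frobenius norm. Now (G1) gives $v^*\le(4+o(1))nL$ w.h.p. ∎

**Lemma 3.** *There are numbers, an event and matrices satisfying (10) and (11).*

*Proof.* We construct nested graphs that are almost regular, make them exactly regular with fractional edges, and take differences. The variables $\xi_{ik}=N\Phi(A_{ik})$, $i<k$, are independent and uniform on $(0,N)$.

*Step 1: thresholds.* Let $\ell=K\log n$. Here $K$ lies between a large constant and twice that constant, and is chosen so that $\ell s_0^{4/3}=N/2$ for an integer $s_0$. For $0\le s\le s_0$ put $v_s=\ell s^{4/3}$ and $v_{2s_0-s}=N-v_s$. Write
$$\bar s=\min\{s,2s_0-s\},\qquad \bar v_s=\ell\bar s^{4/3},\qquad w_s=v_{s+1}-v_s .$$
For $\bar s\ge1$, both $w_{s-1}$ and $w_s$ lie in $[\ell\bar s^{1/3},2\ell\bar s^{1/3}]$.

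For a large absolute constant $C_0$ put
$$E_s=C_0\sqrt{\bar v_s\log n}=C_0K^{-1/2}\ell\bar s^{2/3}.$$
We choose $K$ after $C_0$, so that in particular $8E_s\le\bar v_s$. In Steps 2 and 3, implied constants do not depend on $K$.

Put $v_s'=v_s-4E_s$ for $s\le s_0$ and $v'_s=v_s+4E_s$ for $s>s_0$. Define
$$e_{is}=\#\{k\ne i:\xi_{ik}\le v'_s\}-v_s',\qquad \tau_s(ik)=v_s-e_{is}-e_{ks},\qquad H_s=\{ik:\xi_{ik}\le\tau_s(ik)\}.$$
The graph $H_0$ is empty and $H_{2s_0}$ is complete.

*Step 2: the graphs are nested and almost regular.* W.h.p., for all indices:

- (i) $|e_{is}|\le E_s$.
- (ii) $\tau_{s+1}(ik)-\tau_s(ik)=\big(1+O(K^{-1/2}(1+\bar s)^{-1/6})\big)w_s$ for $s\ne s_0$. For $s=s_0$ the factor is $1+O(K^{-1/2})$.
- (iii) All degrees of $H_s$ are $v_s+O(K^{-3/4}\ell\bar s^{1/3})$.

Statement (i) is Bernstein's inequality. So is (ii), because $e_{i,s+1}-e_{is}$ is a centred binomial variable. Its variance is at most $2w_s$ for $s\ne s_0$, and at most $w_s+8E_s$ for $s=s_0$.

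For (iii), fix $i$ and $s$ with $\bar s\ge1$. Let $e_k^-$ be $e_{ks}$ with the entry $ik$ left out of the count. These numbers are independent of row $i$. Except with probability $O(n^{-5})$, they satisfy $|e^-_k|\le E_s+1$ and $N^{-1}\sum_{k\ne i}e^-_k=O(\sqrt{\log n})$. Condition on them. For each integer $e$ with $|e|\le E_s+2$, the difference
$$\#\{k:\xi_{ik}\le v_s-e-e_k^-\}-\#\{k:\xi_{ik}\le v'_s\}$$
is a sum of independent bounded variables. It has mean $v_s-v_s'-e+O(\sqrt{\log n})$ and variance $O(E_s)$. Except with probability $O(n^{-5})$, it therefore equals $v_s-v'_s-e+O(\sqrt{E_s\log n})$ for all these $e$.

The second count is $v'_s+e_{is}$. The degree of $i$ lies between the first counts for two integers $e$ within $2$ of $e_{is}$. Since $\sqrt{E_s\log n}=O(K^{-3/4}\ell\bar s^{1/3})$, a union bound proves (iii).

For large $K$, the differences in (ii) lie in $[w_s/2,2w_s]$. In particular $H_s\subseteq H_{s+1}$. Put $G_s=H_{s+1}\setminus H_s$.

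*Step 3: exact regularity.* Call a graph *$w$-rich* if, for every $\chi\in\{-1,0,1\}^n$, it has at least $w\|\chi\|_1$ edges $ik$ with $\chi_i+\chi_k\ne0$. The complete graph is $n/5$-rich for large $n$.

Suppose each edge of a $w$-rich graph is kept independently with probability at least $p$, where $pw\ge100\log n$. Then the result is $pw/2$-rich except with probability $O(n^{-10})$. This follows from the Chernoff bound, as at most $(2n)^r$ vectors have $\|\chi\|_1=r$.

We claim that w.h.p. every $G_s$ is $w_s/80$-rich. Let $s<s_0$ and condition on the graph $\{ik:\xi_{ik}>v_s'\}$. It contains $\{ik:\xi_{ik}>N/2\}$, so we may assume it is $n/20$-rich. The conditioning fixes all $\tau_s(ik)$, and $\tau_s(ik)\ge v_s'$ by (i). The values on the edges of this graph remain independent and uniform on $(v_s',N)$. Each lies in $(\tau_s,\tau_s+w_s/2]$ with probability at least $w_s/2N$. The edges for which this happens form a $w_s/80$-rich graph, and by (ii) they belong to $G_s$. For $s\ge s_0$ argue in the same way with $\{ik:\xi_{ik}\le v_{s+1}'\}$ and $(\tau_{s+1}-w_s/2,\tau_{s+1}]$. This proves the claim.

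Let $\mathcal G_A$ be the event that this claim and (i)–(iii) hold.

For $\phi\in\mathbb R^n$, apply richness to $\chi=1_{\phi>u}-1_{\phi<-u}$ and integrate over $u>0$. This gives
$$\sum_{ik\in G_s}|\phi_i+\phi_k|\ge\frac{w_s}{80}\|\phi\|_1 .$$
Half of the left side is the support function of the set of degree vectors of edge weights in $[-\frac12,\frac12]$ on $G_s$. That set therefore contains every vector of maximum norm at most $w_s/160$.

By (iii), for large $K$ we can thus correct $\frac12(1_{H_s}+1_{H_{s+1}})$ to a symmetric matrix $Y_s$ with
$$1_{H_s}\le Y_s\le1_{H_{s+1}}$$
and all row sums equal to $(v_s+v_{s+1})/2$. We choose $Y_s$ as a function of the two graphs. Put $Y_{-1}=0$, $Y_{2s_0}=J-I$ and $W^A_s=Y_s-Y_{s-1}$ for $0\le s\le2s_0$. Then (10) holds. An edge of $G_s$ has weight only in $W^A_s$ and $W^A_{s+1}$.

*Step 4: the cost.* Put $p_s=v_s/N$ and $\gamma_s=\Phi^{-1}(p_s)$ for $\bar s\ge1$. Put $\gamma_0=\gamma_1$ and $\gamma_{2s_0}=\gamma_{2s_0-1}$. The function $\mathcal I(p)=\varphi(\Phi^{-1}(p))$ is concave and symmetric about $1/2$, and $\mathcal I(p)\sim p\sqrt{2\log(1/p)}$ as $p\to0$.

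Edges of $G_0$ have $\xi_{ik}\le2\ell$. Their expected contribution to $\mathcal C(A)$ is at most
$$nN\int_0^{2p_1}\big(\Phi^{-1}(p)-\gamma_1\big)^2dp=O(n\ell/\log n)=O(n).$$
The same holds for $G_{2s_0-1}$.

Now let $1\le s\le2s_0-2$ and $ik\in G_s$. Then $|\xi_{ik}-v_s|\le|e_{is}+e_{ks}|+2w_s=O(\bar s^{-2/3}\bar v_s)$. Both $\xi_{ik}$ and $v_{s+1}$ have distance of order $\bar v_s$ from $\{0,N\}$. We have $(\Phi^{-1})'=1/\mathcal I$, and concavity gives $|\mathcal I'(p)|\le\mathcal I(p)/\min\{p,1-p\}$. Hence, for $\gamma\in\{\gamma_s,\gamma_{s+1}\}$,
$$|A_{ik}-\gamma|\le\big(1+O(\bar s^{-2/3})\big)\frac{|e_{is}+e_{ks}|+O(w_s)}{N\mathcal I(p_s)}.$$

Leave the entry $ik$ out of $e_{is}$ and $e_{ks}$, which changes each by at most one. The resulting numbers are independent of each other and of $\xi_{ik}$. Their sum has second moment at most $(1+O(\bar s^{-2/3}))\,2Np_s(1-p_s)$.

By (ii), the event $\mathcal G_A\cap\{ik\in G_s\}$ confines $\xi_{ik}$ to an interval determined by these two numbers, of length $(1+O(\bar s^{-1/6}))w_s$. So for fixed $\eta\in(0,1)$, the expected contribution of $G_s$ is at most
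$$n\big(1+O(\bar s^{-1/6})\big)\left[2(1+\eta)\frac{w_s}N\frac{p_s(1-p_s)}{\mathcal I(p_s)^2}+O\Big(\frac{\ell\,\bar s^{-5/3}}{\eta\log(N/\bar v_s)}\Big)\right].$$
For $s=s_0$ the prefactor is $O(n)$ instead.

The first term in brackets is $O(1/\bar s)$. The errors in the prefactor, and the index $s_0$, therefore cost $O(n)$ in total. The second terms sum to $O(\ell/\log n)=O(1)$. The first terms form a Riemann sum, with total error $O(1)$, for $2(1+\eta)$ times
$$\int_{\ell/N}^{1-\ell/N}\frac{p(1-p)}{\mathcal I(p)^2}\,dp=(1+o(1))L .$$
As $\eta$ is arbitrary, (11) follows. ∎

*Proof (Thm. 1).* Every feasible point of the relaxations in question has value at least $c\cdot y$ for some $y$ to which Prop. 2 applies. The entries of $A-B$ have variance $2(1-\rho)$. This is at least $\sigma^2$, and it is $(1+o(1))\sigma^2$ when $\sigma\to0$.

In case 1, w.h.p. $\hat F_a=F_a\le(\theta-\varepsilon/2)L$ for all $a$. Prop. 2 with $3\eta<\varepsilon/2$ gives
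$$c\cdot y-F(\mathrm{id})\ge\sum_a(1-x_{aa})\big((\theta-3\eta)L-F_a\big).$$
The right side is positive unless $x=I$.

In case 2, $\hat F_a$ is stochastically increasing in the variance. So w.h.p. $\hat F_a\ge(\theta+\varepsilon/2)L$ for all $a$. For every fixed $\eta$, Prop. 2 gives
$$c\cdot y\ge(\theta-3\eta)nL+\tfrac\varepsilon2L\operatorname{tr}x .$$
With Prop. 3 and 4, this determines the value and shows $\operatorname{tr}x=o(n)$ at every optimum.

Given $A$, each $F(\pi)$ stochastically dominates $2\sigma^2$ times a chi-square variable with $\binom n2$ degrees of freedom. A union bound over the $n!$ permutations gives $\mathrm{OPT}\ge(1-o(1))\sigma^2n^2\ge(\theta+\varepsilon-o(1))nL$. ∎

## 4 The linearization of Xia and Yuan without cuts

To measure the effect of the cuts, we need the corresponding statements for (2) alone.

**Theorem 2.** *For every sequence $\sigma_n\in[0,1]$ we have $0\le\mathrm{XY}=o(nL)$. W.h.p. the relaxation is tight if $\sigma n^3\to0$, and not tight if $\sigma n^3\to\infty$.*

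The two parts are Prop. 5 and 6. Both use the following estimate. Let $\bar g_{ij}=N^{-1}\sum_{k,l}p_{ik}d_{jl}$. By (G1) and (G3), w.h.p. all sorted rows lie within $O(\sqrt{\log n})$ of $\bar{\mathbf a}$. Also $\|\bar{\mathbf a}\|^2=(1+o(1))n$, and reversing $\bar{\mathbf a}$ gives $-\bar{\mathbf a}$. By the rearrangement inequality, uniformly in $i,j$,
$$u_{ij}-\bar g_{ij}=(1+o(1))n,\qquad u_{ij}-l_{ij}=(2+o(1))n,\qquad\lambda_{ij}=O(\log n). \tag{12}$$

**Proposition 5.** $0\le\mathrm{XY}=o(nL)$.

*Proof.* The lower bound follows from $\lambda_{ij}\ge0$.

Suppose $x\in LX_n$ satisfies $x\ge\eta J/n$ for a constant $\eta>0$, and $\max x_{ij}=o(1)$. Then $g_{ij}(x)\le(1-\eta)u_{ij}+\eta\bar g_{ij}$. By (12), the first inequality of (2) then implies the second. It therefore suffices to find such an $x$ for which $\sum\lambda_{ij}x_{ij}$ is small.

Lemma 4 below gives a map $\kappa$ with $n^{o(1)}$ values and $\mathbb E\|\mathbf a-\kappa(\mathbf a)\|^2=o(L)$. Let $p_\omega=\mathbb P(\kappa(\mathbf a)=\omega)$, and call $\omega$ *heavy* if $p_\omega\ge n^{-1/4}$.

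Two rows of $A$ share one entry, and the indicator of $\kappa(\mathbf a_i)=\omega$ is symmetric in the $N$ entries of row $i$. The covariance of two such indicators is thus the variance of one conditional expectation given a single entry, which is at most $1/N$.

Fix a small $\varepsilon>0$. By Chebyshev's inequality, w.h.p. each heavy $\omega$ is taken by $(1\pm\varepsilon/4)np_\omega$ rows of $A$, and likewise of $B$. Only $o(n)$ rows take other values.

Put $x'_{ij}=(1-\varepsilon)/(np_\omega)$ if $\kappa(\mathbf a_i)=\kappa(\mathbf b_j)=\omega$ is heavy, and $x'_{ij}=0$ otherwise. Let $\delta_i$ and $\delta_j'$ be the amounts by which its row and column sums fall short of one. They lie in $[\varepsilon/2,1]$, and their common total $\Delta$ is at most $2\varepsilon n$. Hence $x_{ij}=x'_{ij}+\delta_i\delta'_j/\Delta$ is doubly stochastic, with all entries between $\varepsilon/8n$ and $o(1)$.

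The cost of $x'$ is at most
$$2\sum_i\|\mathbf a_i-\kappa(\mathbf a_i)\|^2+2\sum_j\|\mathbf b_j-\kappa(\mathbf b_j)\|^2=o(nL).$$
The cost of $x-x'$ is at most $2\sum_i\delta_i\|\mathbf a_i-\bar{\mathbf a}\|^2+2\sum_j\delta'_j\|\mathbf b_j-\bar{\mathbf a}\|^2$. By (G1) and (G3), $\mathbb E\|\mathbf a-\bar{\mathbf a}\|^4=O(L^2)$. Cauchy–Schwarz and Markov's inequality bound this cost by $O(\varepsilon^{1/4}nL)$, except with probability $O(\sqrt\varepsilon)+o(1)$. Let $\varepsilon\to0$. ∎

**Lemma 4.** *There is a map $\kappa:\mathbb R^N\to\mathbb R^N$ with $n^{o(1)}$ values such that $\mathbb E\|\mathbf a-\kappa(\mathbf a)\|^2=o(L)$.*

*Proof.* The variables $U_q=N^{-1/2}\sum_rh_q(a_r)$, $1\le q\le Q$, are centred and orthonormal. Put $\mathbf w_q=\mathbb E[U_q\mathbf a]$. As a function of the unsorted sample, $U_q$ is an eigenfunction of the Ornstein–Uhlenbeck operator with eigenvalue $q$. Gaussian integration by parts gives
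$$(\mathbf w_q)_r=q^{-1}\,\mathbb E\langle\nabla a_r,\nabla U_q\rangle=(qN)^{-1/2}\,\mathbb Eh_{q-1}(a_r).$$
Therefore
$$\|\mathbf w_q\|^2=\frac1q\Big(1-\frac1N\sum_r\operatorname{Var}h_{q-1}(a_r)\Big)=\frac{1-o(1)}q .$$
Indeed, the sum of variances is at most $\sum_r\mathbb E(h_{q-1}(a_r)-h_{q-1}(\bar a_r))^2$. The event $|a_r|\le T$ contributes at most $n^{o(1)}$ by (G3) and the derivative bound. Its complement contributes $o(1)$ by Cauchy–Schwarz.

By orthonormality and (G3),
$$\mathbb E\Big\|\mathbf a-\bar{\mathbf a}-\sum_qU_q\mathbf w_q\Big\|^2=\mathbb E\|\mathbf a-\bar{\mathbf a}\|^2-\sum_q\|\mathbf w_q\|^2=o(L).$$
Let $\tilde U_q$ be the point of $Q^{-1}\mathbb Z\cap[-Q,Q]$ nearest to $U_q$. Since $\mathbb EU_q^4\le4$, we have $\sum_q\mathbb E(U_q-\tilde U_q)^2\le5/Q$. So $\kappa(\mathbf a)=\bar{\mathbf a}+\sum_q\tilde U_q\mathbf w_q$ has the required error. It takes at most $(2Q^2+1)^Q=n^{o(1)}$ values. ∎

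**Proposition 6.** *W.h.p. the relaxation (2) is tight if $\sigma n^3\to0$, and not tight if $\sigma n^3\to\infty$.*

*Proof.* An *inversion* in row $i$ is a pair $k,k'$ for which $A_{ik}-A_{ik'}$ and $B_{ik}-B_{ik'}$ have opposite signs. A given pair is an inversion with probability $\arcsin(\sigma)/\pi$. We have $\lambda_{ii}<F_i$ exactly when row $i$ has an inversion.

If $\sigma n^3\to0$, then w.h.p. there are no inversions, and $\lambda_{ii}=F_i\le n^{-5}$ for all $i$. For $i\ne j$ we have $\lambda_{ij}\ge(U_{i1}-V_{j1})^2$, the square of a normal variable of variance at least one. So w.h.p. $\lambda_{ij}>n^{-5}$ for all $i\ne j$. Hence $x=I$ is optimal.

Now let $\sigma n^3\to\infty$. If $\sigma^2\ge3L/n$, Thm. 1 gives $\mathrm{XY}\le\mathrm{AB}<\mathrm{OPT}$. We may therefore assume $\sigma^2\le3L/n$. Then Thm. 1 with $\theta=4$ gives $\mathrm{OPT}=F(\mathrm{id})$.

Restrict the rows $i\le n/2$ to the columns $k>n/2$, which makes them independent. Given the entries at $ik$, the pair $k,k'$ is an inversion with probability $O(|A_{ik}-B_{ik}|+\sigma)$. Two overlapping pairs are thus both inversions with probability $O(\sigma^2)$. By the second moment method, each restricted row has an inversion with probability $\Omega(\min\{1,\sigma n^2\})$. So w.h.p. two different rows $i,j$ have inversions.

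Let $\Pi$ be the transposition of $i$ and $j$, and put $x=(1-\eta)I+\eta\Pi$. For sufficiently small $\eta>0$, depending on the instance, the following choices satisfy (2).

1. For $a\ne i,j$ take $z_{aa}=g_{aa}(x)$. Then $\tilde z_{aa}=F_a+2\eta(A_{ai}-A_{aj})(B_{ai}-B_{aj})$. The increases sum to $(4+o(1))\eta n$, uniformly in $i,j$.
2. Take $z_{ii}=x_{ii}g_{ii}(I)-\eta(u_{ii}-g_{ii}(I))$, and likewise $z_{jj}$. This is feasible because $g_{ii}(I)>l_{ii}$ and $g_{ii}(\Pi)\le g_{ii}(I)$. By (12) and $F_i=O(L)$, we get $\tilde z_{ii}=F_i-(4+o(1))\eta n$.
3. Take $\tilde z_{ij}=\eta\lambda_{ij}$ and $\tilde z_{ji}=\eta\lambda_{ji}$. The second inequality of (2) holds because $g_{ij}(I)\le u_{ij}-p_{ij}d_{ji}<u_{ij}$.
4. Set all other $z$-variables to zero.

The value of this point is $F(\mathrm{id})-(4+o(1))\eta n<\mathrm{OPT}$. ∎

Prop. 5 and 6 prove Thm. 2. Combining it with Thm. 1 gives the fraction of the gap that the cuts close.

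**Corollary 1.** *Let $\sigma^2\ge(4+\varepsilon)L/n$ for a fixed $\varepsilon>0$; for example, let $A$ and $B$ be independent. Then, in probability,*
$$\frac{\mathrm{AB}-\mathrm{XY}}{\mathrm{AJ}-\mathrm{XY}}\longrightarrow\frac12 .$$
*The same holds with $\mathrm{SP}_t$ in place of $\mathrm{AB}$, for $1\le t\le\sqrt{\log n}$.*

**Remark 2.** The corollary concerns the gap between the two relaxations. For constant $\sigma>0$ the optimum has order $n^2$, so all these bounds are far below it. The preliminary figure of about 10% in [14] refers to the gap to the optimum. Since $\log\log n$ grows very slowly, our constants are not predictions for benchmark sizes.

## 5 Outlook

On Gaussian instances we have determined the thresholds and the leading-order values of the linearization of Adams and Johnson and of the closure under $ab$-cuts. The cuts recover the full order of the tolerated noise and, above both thresholds, half of the difference in value. The other half cannot be reached by cuts with at most $\sqrt{\log n}$ continuous variables.

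Two questions remain. The first is how many continuous variables a cut needs in order to pass one half. Cuts in all variables $z_{a1},\dots,z_{an}$ of one row are natural candidates. The second is which constants hold for other entry distributions. Lemma 1 uses the Gaussian tails, so bounded entries may behave differently.

## References

1. Adams, W.P., Johnson, T.A.: Improved linear programming-based lower bounds for the quadratic assignment problem. DIMACS Ser. Discrete Math. Theoret. Comput. Sci. 16, 43–75 (1994)
2. Ambrosio, L., Stra, F., Trevisan, D.: A PDE approach to a 2-dimensional matching problem. Probab. Theory Related Fields 173, 433–477 (2019)
3. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. 89, 3–44 (1998)
4. Bentkus, V.: On the dependence of the Berry–Esseen bound on dimension. J. Statist. Plann. Inference 113, 385–402 (2003)
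5. Berthet, P., Fort, J.-C.: Exact rate of convergence of the mean Wasserstein distance between the empirical and true Gaussian distribution. arXiv:2001.09817
6. Boucheron, S., Thomas, M.: Concentration inequalities for order statistics. Electron. Commun. Probab. 17 (2012)
7. Caracciolo, S., Lucibello, C., Parisi, G., Sicuro, G.: Scaling hypothesis for the Euclidean bipartite matching problem. Phys. Rev. E 90, 012118 (2014)
8. Chen, J., Soh, Y.S.: Exactness conditions for semidefinite relaxations of the quadratic assignment problem. arXiv:2409.08802
9. Ding, J., Li, Z.: A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation. arXiv:2212.13677
10. Ding, J., Ma, Z., Wu, Y., Xu, J.: Efficient random graph matching via degree profiles. Probab. Theory Related Fields 179, 29–115 (2021)
11. Dyer, M.E., Frieze, A.M., McDiarmid, C.J.H.: On linear programs with random costs. Math. Programming 35, 3–16 (1986)
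12. Fan, Z., Mao, C., Wu, Y., Xu, J.: Spectral graph matching and regularized quadratic relaxations I: the Gaussian model. arXiv:1907.08880
13. Ganassali, L.: Sharp threshold for alignment of graph databases with Gaussian weights. arXiv:2010.16295
14. Huber, C., Riedl, W.F.: The quadratic assignment problem: the linearization of Xia and Yuan is weaker than the linearization of Adams and Johnson and a family of cuts to narrow the gap. arXiv:1710.02472
15. Koopmans, T.C., Beckmann, M.: Assignment problems and the location of economic activities. Econometrica 25, 53–76 (1957)
16. Ledoux, M.: On optimal matching of Gaussian samples. Zap. Nauchn. Sem. POMI 457 (2017)
17. Ling, S.: On the exactness of SDP relaxation for quadratic assignment problem. arXiv:2408.05942
18. Massoulié, L., Varma, S.M., Vassaux, L., Waldspurger, I.: Phase transition in convex relaxations for graph alignment. arXiv:2606.15581
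19. Varma, S.M., Waldspurger, I., Massoulié, L.: Graph alignment via Birkhoff relaxation. arXiv:2503.05323
20. Xia, Y., Yuan, Y.X.: A new linearization method for quadratic assignment problems. Optim. Methods Softw. 21, 805–818 (2006)
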